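\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{\textbf{Exact Equivalent Weights for Logistic Poststratification:
Construction and Sharp Efficiency Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The equivalent weights of logistic regression poststratification are the
derivatives of the estimate with respect to the responses. They can be negative,
they need not match the population margins, and their weighted mean can be
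inconsistent even when the model is correct. We show that all three defects can
be removed by changing the estimator, and we determine exactly what this costs.
We construct an estimator whose derivative weights, at every response vector,
lie in a prescribed nonnegative range, are calibrated, and reproduce the estimate
as a weighted mean. Its asymptotic variance is the value of an explicit quadratic
program, and a matching local minimax bound holds for all estimators with such
weights, provided the weights describe the effect of actually changing a
response. A second quadratic program gives the sharp bound when only the range
is restricted. The unavoidable variance inflation from forbidding negative
weights can be exponential in the number of weighting variables. Under regularity
conditions, both bounds are attained with $o(\sqrt n/\log n)$ coefficients,
unknown selection probabilities, and tables that may be almost empty or contain
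cells that are never sampled. Under overlap, exact weights also exist for any
outcome model of finite complexity, with only a second-order remainder.
\end{abstract}

\section{Introduction}

Survey weights do three jobs at once. They give the estimate as a weighted mean,
they match the sample to known population margins using nonnegative masses, and
they say how far the estimate moves when one respondent's answer changes.
Logistic regression with poststratification can be much more precise than cell
weighting, and it remains available when most cells are empty. It does not,
however, supply weights that do these three jobs.

The connection between weighting and modeling is well understood for linear
outcome models (Gelman, 2007; Chattopadhyay and Zubizarreta, 2023; Ben-Michael et
al., 2024). Knaus (2024) extends it to estimators built from smoothers, a class
that excludes logistic regression. Model calibration (Wu and Sitter, 2001; see
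also Lee and Kim, 2026) produces weights from nonlinear fitted values. These
weights change with the responses, so their positivity does not make the
estimator monotone, and they are not its sensitivities.

Recent work starts from the sensitivities instead. Giordano et al.\ (2026) define
locally equivalent weights for Bayesian multilevel regression and
poststratification by differentiating the estimate with respect to the responses.
They use them as diagnostics, and find that many can be negative. Lee (2026)
derives the maximum likelihood version and proposes using the derivatives as
actual survey weights. That paper regards their merely local validity as inherent
in the logistic model. It leaves open how negative and extreme weights can be
removed with guarantees for calibration and inference.

The goal of this paper is to settle these questions for all estimators at once.
Under a logistic model, is there a good estimator whose derivatives are survey
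weights in the full sense, and how precise can it be? Theorems~\ref{thm:lower}
and~\ref{thm:upper} show that one exists and that the smallest possible
asymptotic variance is
\[
\min\Big\{\sum_s\pi_sv_sw_s^2:\ L\le w_s\le U,\quad
w\text{ balances } v_sx_s,\ p_s \text{ and } x_s\Big\}.
\]
Here $\pi_s$, $x_s$, $p_s$ and $v_s=p_s(1-p_s)$ are the sampling probability,
covariates, outcome probability and outcome variance of cell $s$. If only the
range $[L,U]$ is imposed, the sharp bound is the same program with balance on
$v_sx_s$ alone. Theorem~\ref{thm:general} extends the existence result to general
outcome models.

The difficulty is that the optimal weights depend on the unknown coefficients.
Plugging in an estimate adds a term to the derivative, and that term can violate
every constraint. We instead use a minimum of maxima of ordinary weighted means,
one for each pair of candidate coefficient vectors. Combining pairwise affine
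estimators is due to Cai and Low (2004) and, in min--max form, to Juditsky and
Nemirovski (2018). The latter guarantee loses the logarithm of the number of
candidates, which here would be a factor of order $d\log n$ in the variance for
$d$ coefficients. We design the pairwise weights so that this loss appears only
in a second-order term. The variance program is analogous to the
bounded-influence problem of Hampel (1974), but our constraints apply to the
finite-sample estimator at every response vector.

The remainder of Section~1 fixes the design. Section~2 defines exact equivalent
weights and gives the construction. Section~3 states the asymptotic results,
Section~4 works out three examples, and Section~5 discusses findings and
limitations. Proofs are in Appendix~A.

\subsection{Target Population and Design}

The population has cells $s=1,\dots,S$ with known shares $q_s$ and covariates
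$x_s\in\R^d$, whose first coordinate is $1$. The respondents' cells
$s_1,\dots,s_n$ are independent draws from an unknown distribution $\pi$, which
may vanish on some cells. Given the cells, the responses $Y_i\in\{0,1\}$ are
independent with means $p_\beta(s_i)$, where
\[
p_\beta=\sigma(x^\top\beta),\qquad v_\beta=p_\beta(1-p_\beta),\qquad
\sigma(z)=1/(1+e^{-z}).
\]
For a function $g$ on cells, write $Pg=\sum_s\pi_sg(s)$ and $Qg=\sum_sq_sg(s)$.
The target is $\theta(\beta)=Qp_\beta$. For $g\in\R^n$, write
$P_ng=n^{-1}\sum_ig_i$ and $\|g\|_n^2=P_ng^2$. A function on cells is identified
with its vector of sample values when needed, and products of such vectors are
coordinatewise.

\subsection{Design-based Weighting}

Fix limits $0\le L<1<U<\infty$. As in range-restricted calibration (Deville and
S\"arndal, 1992), the acceptable weight vectors form the set
\[
\W=\{w\in[L,U]^n:\ P_n(wx)=Qx\}.
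\]
They sum to $n$, and their effective sample size is $n/\|w\|_n^2$.

A single set of cell weights cannot be unbiased throughout the logistic model
unless it is full poststratification. Indeed, suppose that the $x_s$ are distinct
and $P(wp_\beta)=Qp_\beta$ on an open set of $\beta$. By analyticity this holds
for all $\beta$. Sending the intercept to $-\infty$ shows that $w\pi$ and $q$ have
the same Laplace transform, so $w\pi=q$. We therefore let the weights depend on
the responses.

\section{Model-based Weighting Methods}

\subsection{Local Equivalent Weights}

Lee (2026) differentiates $\theta(\hat\beta_{\rm ML})$ with respect to the
responses and multiplies by $n$. In a fixed table the resulting weights converge to
\begin{equation}\label{eq:loc}
w^{\rm loc}_\beta=x^\top\{P(v_\beta xx^\top)\}^{-1}Q(v_\beta x).
\end{equation}
These minimize $P(v_\beta w^2)$ subject to $P(wv_\beta x)=Q(v_\beta x)$. The
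minimum, denoted $V_0(\beta)$, is the usual information bound for $\theta(\beta)$.

\subsection{Exact Equivalent Weights}

An estimator is a function $T$ of the response vector that may also depend on the
sampled cells. Its \emph{one-unit effects} are
\[
D_iT(y)=n\{T(y^{i\to1})-T(y^{i\to0})\},
\]
where $y^{i\to a}$ is $y$ with its $i$th coordinate set to $a$. If $T$ is
Lipschitz on $\R^n$, an \emph{equivalent weight vector} at $y$ is any element of
$n\,\partial T(y)$. Here $\partial T(y)$ is the generalized gradient, the convex
hull of the limits of gradients at points tending to $y$. For smooth $T$ this is
the usual definition $n\nabla T(y)$. We use Lebourg's mean value theorem:
$T(y')-T(y)=P_n\{w(y'-y)\}$ for an equivalent weight vector $w$ at some point
between $y$ and $y'$ (Clarke, 1983, Chapter~2).

\begin{definition}
An estimator is \emph{range-restricted} if $L\le D_iT(y)\le U$ for all $i$ and all
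binary $y$. It has \emph{exact weights} if it is Lipschitz and every equivalent
weight vector $w$ at every $y\in\R^n$ satisfies
\[
w\in\W\qquad\text{and}\qquad T(y)=\frac1n\sum_{i=1}^nw_iy_i .
\]
\end{definition}

An estimator with exact weights is range-restricted. Neither property refers to a
model. In particular, changing a response from $0$ to $1$ never lowers the
estimate and never raises it by more than $U/n$.

\subsection{Construction from Pairwise Weights}

Given a weight vector $w_{gf}\in\W$ for each ordered pair in some index set, put
\begin{equation}\label{eq:minmax}
\boxed{\,T(y)=\inf_g\sup_f\ \frac1n\sum_{i=1}^n (w_{gf})_i\,y_i .\,}
\end{equation}
If the index set is finite, $T$ is an ordinary weighted mean on each of finitely
many polyhedral cones. Such formulas are familiar representations of monotone
homogeneous maps (Akian et al., 2018). The next lemma shows that weights are
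needed for only two regression functions at a time.

\begin{lemma}\label{lem:pair}
Fix the sampled cells.
\begin{enumerate}
\item[(i)] Every estimator of the form \eqref{eq:minmax} has exact weights.
\item[(ii)] Let $\F$ be a nonempty set of functions on cells. An estimator with
exact weights and $T(f)=Qf$ for all $f\in\F$ exists if and only if, for all
$g,f\in\F$, some $w_{gf}\in\W$ satisfies $P_n(w_{gf}g)\le Qg$ and
$P_n(w_{gf}f)\ge Qf$.
\end{enumerate}
\end{lemma}

\section{Asymptotic Properties}

\subsection{Superpopulation framework}

The table, the dimension $d$, the distributions $\pi$ and $q$, and the parameter
set $B\subset\R^d$ may all vary with $n$. We consider two classes of estimator
sequences.

\emph{Class 1} consists of the sequences that are range-restricted for every
sample. \emph{Class 2} consists of those members of class 1 that have exact
weights with probability tending to one and satisfy
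\begin{equation}\label{eq:agree}
\sup_{w\in n\partial T_n(Y)}P_n|w-DT_n(Y)|\xrightarrow{p}0
\qquad\text{uniformly in }\beta\in B .
\end{equation}
The derivative at a binary vector depends on how the estimator is extended to
nonbinary vectors. Condition \eqref{eq:agree} ties it to the effect of really
changing a response, in the spirit of the one-unit perturbation check of Lee
(2026). It holds trivially for outcome-free weights.

\subsection{Population-limit weights}

Let
\[
\phi^{(1)}_\beta=v_\beta x\in\R^d,\qquad
\phi^{(2)}_\beta=(v_\beta x,\ p_\beta,\ x)\in\R^{2d+1}.
\]
For class $j\in\{1,2\}$, write $\phi_\beta=\phi_\beta^{(j)}$ and define
\begin{equation}\label{eq:V}
\boxed{\,V_j(\beta)=\min\big\{P(v_\beta w^2):\ L\le w\le U,\ \
P(w\phi_\beta)=Q\phi_\beta\big\},\,}
\end{equation}
where $w$ ranges over functions on cells. Let $w^*_\beta$ be the minimizer. It is
the truncation to $[L,U]$ of a function $a^\top x$ when $j=1$, and of a function
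$a^\top x+(\kappa p_\beta+b^\top x)/v_\beta$ when $j=2$. Clearly
$V_0\le V_1\le V_2$, and $V_1=V_0$ exactly when the local weights \eqref{eq:loc}
lie in $[L,U]$ on the support of $\pi$.

\subsection{Regularity conditions}

Let $0<c_0<1<C_0$ be constants that do not depend on $n$.
\begin{enumerate}
\item[(C1)] $\|\beta\|\le C_0$ on $B$ and $\max_s\|x_s\|\le C_0\sqrt d$. For every
unit vector $h$, $P\exp\{(h^\top x)^2/C_0^2\}\le2$ and $Q(h^\top x)^2\le C_0$.
\item[(C2)] For each $\beta\in B$, we have
$P|\lambda^\top\phi_\beta|\ge c_0\|\lambda\|$ for all $\lambda$, and some cell
weights $w^\circ_\beta$ with values in $[L+c_0,U-c_0]$ satisfy
$P(w^\circ_\beta\phi_\beta)=Q\phi_\beta$.
\item[(C3)] If $j=1$, the set $B$ is convex. If $j=2$, then for all
$\beta,\gamma\in B$ some cell weights $w$ with values in $[L,U]$ satisfy
\[
P(wx)=Qx,\quad P(wp_\beta)\le\theta(\beta)-c_0\|\beta-\gamma\|^2,\quad
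P(wp_\gamma)\ge\theta(\gamma)+c_0\|\beta-\gamma\|^2 .
\]
\end{enumerate}
Condition (C2) says that \eqref{eq:V} is nondegenerate and strictly feasible. For
$j=2$, (C3) is a strict population version of the necessary condition in
Lemma~\ref{lem:pair}. Overlap is not assumed. Proposition~\ref{prop:sparse}
verifies the conditions for a family of sparse tables.

Below, $C$ and $c$ denote positive constants that depend only on $L,U,c_0,C_0$ and
may change from line to line. Put $t=(d\log n/n)^{1/2}$, and let $B_n\subset B$ be
an $n^{-2}$-net of $B$ with at most $(3C_0n^2)^d$ points.

\begin{lemma}\label{lem:reg}
Assume (C1), (C2) and $d^2\le n$. Fix a list of at most $5|B_n|^2$ pairs
$(w,\beta)$, where $\beta\in B$ and $w$ is a function on cells bounded by $U^2$.
For large $n$, with probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(i)] $P_n(h^\top x)^4\le C\|h\|^4$ for all $h$;
\item[(ii)] $\|(P_n-P)(w\phi^{(2)}_\beta)\|\le Ct$ for every listed pair;
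\item[(iii)] for every $\beta\in B_n$, we have
$P_n|\lambda^\top\phi_\beta|\ge c_0\|\lambda\|/2$ for all $\lambda$, and every
vector $z$ equals $P_n(u\phi_\beta)$ for some $u\in\R^n$ with
$\|u\|_\infty\le2\|z\|/c_0$.
\end{enumerate}
\end{lemma}

\subsection{Efficiency bound}

\begin{theorem}\label{thm:lower}
Fix $j\in\{1,2\}$ and assume (C1) and (C2). Let $\rho_n\to0$ with
$\sqrt n\rho_n\to\infty$, and suppose that $B$ contains the closed ball of radius
$\rho_n$ around $\beta_n$. Every sequence $T_n$ in class $j$ satisfies
\[
\sup_{\|\beta-\beta_n\|\le\rho_n}nE_\beta\{T_n-\theta(\beta)\}^2
\ \ge\ V_j(\beta_n)-o(1).
\]
\end{theorem}

No unbiasedness or asymptotic linearity is required of $T_n$, and $d$ is
unrestricted.

\subsection{Asymptotic linearity and plug-in variance}

\begin{theorem}\label{thm:upper}
Fix $j\in\{1,2\}$, assume (C1)--(C3), and let $d\log n=o(\sqrt n)$. There is a
sequence $T_n$ in class $j$, constructed without knowledge of $\pi$, such that
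\[
\sup_{\beta\in B}E_\beta\Big[\sqrt n\{T_n-\theta(\beta)\}
-\frac1{\sqrt n}\sum_{i=1}^nw^*_\beta(s_i)\{Y_i-p_\beta(s_i)\}\Big]^2\to0 .
\]
In particular, $nE_\beta\{T_n-\theta(\beta)\}^2=V_j(\beta)+o(1)$ uniformly on $B$.

The construction also returns an estimate $\hat\beta$. If $\hat w$ is any
equivalent weight vector of $T_n$ at $Y$ and
$\widehat V=P_n(v_{\hat\beta}\hat w^2)$, then uniformly on $B$,
\[
\widehat V-V_j(\beta)\xrightarrow{p}0,\qquad
\sqrt{n/\widehat V}\,\{T_n-\theta(\beta)\}\Rightarrow N(0,1).
\]
\end{theorem}

The function $V_j$ is Lipschitz on $B$, as shown in Appendix~A. The two theorems
therefore identify $V_j$ as the exact local asymptotic minimax risk of class $j$.

\begin{remark}[Interpretation of the constraints]
Balance on $v_\beta x$ is the first-order condition for unbiasedness. Balance on
$p_\beta$ is the additional cost of having the weighted mean equal the estimate,
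and balance on $x$ is the cost of calibration. Theorem~\ref{thm:upper} says that
enforcing these properties at every response vector costs nothing more than
enforcing them at the true coefficients.
\end{remark}

\subsection{General outcome models}

Now let $\F$ be any set of functions from cells to $[0,1]$. Given the cells, let
the $Y_i\in[0,1]$ be independent with means $f(s_i)$ for some $f\in\F$. Say that
$\F$ has \emph{complexity} $m$ if its restriction to any $2n$ cells is covered by
$n^m$ sup-norm balls of radius $n^{-2}$. By Sauer's lemma, a class of
pseudo-dimension $k$ has complexity $O(k)$. This includes logistic models with any
$k$ main effects and interactions and unrestricted coefficients. The vector $x$
now serves only to specify the calibration margins.

\begin{theorem}\label{thm:general}
Suppose that $x$ satisfies (C1), that $P|b^\top x|\ge c_0\|b\|$ for all $b$, and
that $q=r\pi$ with $L+c_0\le r\le U-c_0$. Let $\F$ have complexity $m\ge d$, with
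$n\ge16$ and $m\log n\le cn$. There are an estimator $T$ and outcome-free weights
$w^0$, both constructed without knowledge of $\pi$, such that for every $f\in\F$,
with probability at least $1-Cn^{-2}$:
\begin{enumerate}
\item[(i)] $T$ has exact weights;
\item[(ii)] $\|w^0\|_n\le\|r\|_n+C\sqrt{m\log n/n}$, and every equivalent weight
vector $w$ at every $y$ satisfies $\|w-w^0\|_n\le C\sqrt{m\log n/n}$;
\item[(iii)] $\big|T(Y)-Qf-P_n\{w^0(Y-f)\}\big|\le Cm(\log n)^{3/2}/n$.
\end{enumerate}
\end{theorem}

Thus $T$ is root-$n$ consistent when $m(\log n)^{3/2}=O(\sqrt n)$. Its effective
sample size is then asymptotically at least that of the unknown
inverse-probability weights $r$. Second-order remainders are familiar for
regression-augmented weighting (Hirshberg and Wager, 2021; Ben-Michael et al.,
2024). Here one is obtained by an estimator that is itself a nonnegative
calibrated weighted mean and is monotone in every response.

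\section{Results}

\subsection{Local Weights in a Four-cell Table}

Take two binary variables and order the cells as $00,01,10,11$. Let $\pi$ be
uniform, $q=(3,1,1,3)/8$ and $p=(1/2,3/4,3/4,9/10)$. The main-effects logistic
model holds and $\theta=0.7125$. Formula \eqref{eq:loc} gives
$w^{\rm loc}=(69,53,53,37)/58$. The normalized weighted mean studied by Lee (2026)
therefore converges to $1473/2120\approx0.6948$.

Raking does not repair this. It preserves the odds ratio $69\cdot37/53^2<1$, so it
yields cell masses $(z,\frac12-z,\frac12-z,z)$ with $z<\frac14$. The resulting
limit is $0.75-z/10>0.725$. Thus local weights can give an inconsistent estimate
even when all of them are positive.

\subsection{Sparse Tables with Undercoverage}

\begin{proposition}\label{prop:sparse}
Fix $R>1$ and $\delta>0$. There is $\eta>0$, depending only on $L,U,R,\delta$, with
the following property. Let $x=(1,\xi)$ and let $q$ be uniform on
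$\xi\in\{-1,1\}^k$. Let $\pi$ be any distribution whose support has population
share at least $1-\eta$, with $L+\delta\le q/\pi\le U-\delta$ on that support. Then
(C1)--(C3) hold, with constants free of $k$ and $\pi$, on $B=\{\|\beta\|\le R\}$
for $j=1$, and on
\[
B=\{\|\beta\|\le R,\ \|\beta_-\|\ge1/R,\ \|\beta_-\|_\infty\le\eta\}
\]
for $j=2$. Here $\beta_-$ is the vector of slopes.
\end{proposition}

Theorem~\ref{thm:upper} therefore covers tables with $2^k$ cells for any
$k=o(\sqrt n/\log n)$. Selection may depend on arbitrary interactions, and a fixed
share of the population may be absent from the sampling frame.

\subsection{The Cost of Nonnegative Weights}

\begin{proposition}\label{prop:cost}
Fix $k$. Let $x=(1,\xi)$ and let $\pi$ be uniform on $\{-1,1\}^k$. Under $q$, let
the coordinates of $\xi$ be independent and equal to $1$ with probability
$\alpha\in(1/2,1)$. Take $L=0$ and $U\ge2^k$, and put
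$I=\alpha\log(2\alpha)+(1-\alpha)\log(2-2\alpha)$. At $\beta=0$,
\[
4V_0=1+k(2\alpha-1)^2,\qquad e^{kI}\le4V_1\le C_\alpha(k+1)e^{kI}.
\]
The lower bound $V_1(0)$ of Theorem~\ref{thm:lower} holds here for all estimators
that are nondecreasing in each response.
\end{proposition}

For $k=20$ and $\alpha=0.8$, maximum likelihood has asymptotic design effect $8.2$.
Every monotone estimator has local minimax design effect above $47$. Full
poststratification has design effect $\{2\alpha^2+2(1-\alpha)^2\}^k\approx469$.

\section{Discussion}

\subsection{Key Findings}

Nonlinearity of the outcome model does not prevent derivative weights from being
exact, calibrated and nonnegative. These properties have a variance cost, which
\eqref{eq:V} gives exactly. Proposition~\ref{prop:cost} shows that negative
equivalent weights can be essential to the precision of regression
poststratification. In that case no method of removing them, however nonlinear,
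can preserve that precision.

\subsection{Limitations}

First, the weights belong to a new estimator and to one outcome. They do not
represent the maximum likelihood estimator, and the theorems do not cover their
use for other outcomes.

Second, the construction takes time exponential in $d$. The proof of
Theorem~\ref{thm:upper} shows that solving one convex program at a preliminary
estimate gives a first-order equivalent value, but that shortcut lacks the
guarantees at every response vector.

Third, for $j=2$, condition (C2) excludes very small tables and degenerate
coefficients such as zero slopes. Theorem~\ref{thm:general} covers these cases
under overlap, without the sharp constant. Finally, we assume independent
sampling, and the statements about accuracy assume a correct outcome model.

\subsection{Future Research}

We do not know whether $V_2$ can be attained in polynomial time by an estimator
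with exact weights, or whether the bounds remain attainable when $d$ exceeds
$\sqrt n$. Clustered designs are another open direction.

\appendix
\section{Proofs}

We first record two groups of facts. Let $a$ be the block of $\lambda$ that
multiplies $v_\beta x$, and let $h=\gamma-\beta$. Since $|\sigma'|,|\sigma''|\le1$,
\begin{equation}\label{eq:smooth}
\begin{gathered}
|v_\beta-v_\gamma|\le|h^\top x|,\qquad
|\lambda^\top(\phi_\beta-\phi_\gamma)|\le(|a^\top x|+\|\lambda\|)\,|h^\top x|,\\
|p_\beta-p_\gamma|\le|h^\top x|,\qquad
|p_\gamma-p_\beta-v_\beta h^\top x|\le(h^\top x)^2 .
\end{gathered}
\end{equation}

By (C2), program \eqref{eq:V} has a Lagrange multiplier $\lambda^*_\beta$. In each
cell with $\pi_s>0$, the weight $w^*_\beta$ minimizes
$v_\beta w^2-w\lambda_\beta^{*\top}\phi_\beta$ over $[L,U]$. Hence
\begin{equation}\label{eq:kkt}
v_\beta w^2\ge v_\beta w_\beta^{*2}+(w-w^*_\beta)\lambda_\beta^{*\top}\phi_\beta
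+v_\beta(w-w^*_\beta)^2,\qquad L\le w\le U .
\end{equation}
Take $w=w^\circ_\beta+c_0\sign(\lambda_\beta^{*\top}\phi_\beta)$ and apply $P$. This
gives $c_0^2\|\lambda^*_\beta\|\le U^2/4$. Taking $w=w^*_\gamma$ instead and using
\eqref{eq:smooth} gives $V_j(\gamma)\ge V_j(\beta)-C\|h\|$, so $V_j$ is Lipschitz.

\subsection{Proof of Lemma~\ref{lem:pair}}

(i) We have $T(y+z)-T(y)\le\max_{w\in\W}P_n(wz)$ for all $y,z$. So $T$ is
Lipschitz, and $n\nabla T\in\W$ wherever the gradient exists, because $\W$ is
closed and convex. Since $T$ is positively homogeneous,
$T(y)=y^\top\nabla T(y)$ at those points. Both properties pass to limits and
convex combinations.

(ii) Given the pairwise weights, the estimator \eqref{eq:minmax} satisfies
\[
Qf_0\le\inf_gP_n(w_{gf_0}f_0)\le T(f_0)\le\sup_fP_n(w_{f_0f}f_0)\le Qf_0,
\qquad f_0\in\F .
\]
Conversely, let $T$ have exact weights and $T(f)=Qf$ on $\F$. By the chain rule,
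$a\mapsto T(ay)$ has derivative $T(ay)/a$ for almost every $a>0$. Thus
$T(ay)=aT(y)$ for $a\ge0$. For $a\in[0,1]$, the mean value theorem between $ag$
and $(1-a)f$ gives $w\in\W$ with
\[
(1-a)\{P_n(wf)-Qf\}+a\{Qg-P_n(wg)\}=0 .
\]
By the minimax theorem, a single $w\in\W$ makes the left side nonnegative for all
$a\in[0,1]$. Take $a=0$ and $a=1$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

For a unit vector $h$, put $\zeta=(h^\top x)^4/(2C_0^4d)$. By (C1),
$\zeta\le(h^\top x)^2/(2C_0^2)$, and so
\[
Pe^\zeta\le1+P(\zeta e^\zeta)\le1+(P\zeta^2\,Pe^{2\zeta})^{1/2}\le1+C/d .
\]
Markov's inequality gives $nP_n\zeta\le Cn/d+z$ with probability at least
$1-e^{-z}$. Take $z=C(d+\log n)$ and a union bound over a $1/2$-net of the unit
sphere. Since $h\mapsto\{P_n(h^\top x)^4\}^{1/4}$ is a seminorm, (i) follows.

For unit $\lambda$, the variables $w\lambda^\top\phi^{(2)}_\beta$ and
$|\lambda^\top\phi_\beta|$ are uniformly sub-Gaussian. Each sample mean therefore
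deviates from its expectation by more than $z$ with probability at most
$2e^{-cnz^2}$. Take $z=Ct$ and a union bound over the list, over $B_n$, and over an
$n^{-1}$-net of $\lambda$. There are at most $n^{Cd}$ events. The error from the
net is $O(\sqrt d/n)$, since $\|\phi^{(2)}_\beta\|\le C\sqrt d$. This proves (ii)
and the first part of (iii).

Finally, the compact convex set $\{P_n(u\phi_\beta):\|u\|_\infty\le1\}$ has support
function $P_n|\lambda^\top\phi_\beta|$. It therefore contains the ball of radius
$c_0/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the bias-derivative method of Hodges and Lehmann (1951). Let $R_n$ be the
supremum in the theorem. We may assume $R_n\le U^2$, since $V_j\le U^2/4$. For
$\beta$ in the ball and $\pi_s>0$, define
\[
\omega_\beta(s)=\frac1n\sum_{i=1}^nE_\beta\{D_iT_n(Y)\mid s_i=s\}\in[L,U].
\]
Given the cells, $E_\beta T_n$ is multilinear in the success probabilities, and its
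$i$th partial derivative is the conditional mean of $D_iT_n/n$. The conditional
covariance of $T_n$ and $Y_i$ is $v_\beta(s_i)$ times this derivative. The chain
rule gives the first relation below. Bessel's inequality for the orthogonal
variables $Y_i-p_\beta(s_i)$, followed by Jensen's inequality, gives the second:
\begin{equation}\label{eq:info}
\nabla_\beta E_\beta T_n=P(\omega_\beta v_\beta x),\qquad
R_n\ge P(v_\beta\omega_\beta^2).
\end{equation}

Let $\lambda=\lambda^*_{\beta_n}$, and let $a$ be its block multiplying $v_\beta x$.
The bias $E_\beta T_n-\theta(\beta)$ is at most $U/\sqrt n$ in absolute value on
the ball. By the mean value theorem along the diameter parallel to $a$, some
$\beta$ in the ball satisfies
\[
\big|a^\top\{P(\omega_\beta v_\beta x)-Q(v_\beta x)\}\big|
\le\frac{U\|a\|}{\sqrt n\rho_n}=o(1).
\]
If $a=0$, take $\beta=\beta_n$.

Suppose $j=2$. Since $D_iT_n(Y)$ does not involve $Y_i$,
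\[
P(\omega_\beta p_\beta)=E_\beta P_n(Y\,DT_n),\qquad
P(\omega_\beta b^\top x)=E_\beta P_n(b^\top x\,DT_n).
\]
When $T_n$ has exact weights, replacing $DT_n$ by an equivalent weight vector turns
the two sample means into $T_n$ and $Q(b^\top x)$. For bounded $b$, the expected
error of this replacement is $o(1)$, by \eqref{eq:agree}, boundedness of the
weights and Cauchy--Schwarz. The remaining samples have probability $o(1)$. They
contribute $o(1)$ because $E_\beta T_n^2$ and $P(b^\top x)^2$ are bounded. Also
$E_\beta T_n=\theta(\beta)+o(1)$.

For both values of $j$ we have therefore shown
$\lambda^\top\{P(\omega_\beta\phi_\beta)-Q\phi_\beta\}=o(1)$. By \eqref{eq:smooth},
we may replace $\phi_\beta$ and $v_\beta$ by $\phi_{\beta_n}$ and $v_{\beta_n}$,
here and in the second part of \eqref{eq:info}, at a cost $O(\rho_n)$. Applying $P$
to \eqref{eq:kkt} at $\beta_n$ with $w=\omega_\beta$ now gives
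$R_n\ge V_j(\beta_n)-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\eps\in(0,c_0/4)$, let $C_\eps,c_\eps$ denote constants that may also depend
on $\eps$, and take $n$ large in terms of $\eps$. Let $\beta_0$ be the true
coefficient vector and $\bar\beta$ its nearest point in $B_n$. Exchanging $\beta_0$
and $\bar\beta$ changes $p$, $v$, $\phi$ and $\theta$ by at most $Cdn^{-2}\le Ct^2$.

We work on the event of Lemma~\ref{lem:reg}. The list consists of
$(w^\circ_\beta,\beta)$ for $\beta\in B_n$, the pairs $(w^*_{\beta_0},\beta_0)$ and
$(w^{*2}_{\beta_0},\beta_0)$, and the pairs $(w,\beta)$ and $(w,\gamma)$ for the
cell weights $w$ used for distant $\beta,\gamma$ in Step~2. By parts (ii) and
(iii) of that lemma, for each $\beta\in B_n$ there is
\[
\tilde w_\beta\in[L+c_0/2,\,U-c_0/2]^n\quad\text{with}\quad
P_n(\tilde w_\beta\phi_\beta)=Q\phi_\beta .
\]

\paragraph{Step 1: weights that vary smoothly with $\beta$.}
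Let
\[
H(w)=(w-L-\eps)\log(w-L-\eps)+(U-\eps-w)\log(U-\eps-w),
\]
so that $|H|\le C$ and $H''\ge4/U$. For $\beta\in B_n$, let $w_\beta$ solve
\begin{equation}\label{eq:prog}
\min P_n\{v_\beta w^2+\eps H(w)\}\quad\text{over }w\in[L+\eps,U-\eps]^n
\text{ with }P_n(w\phi_\beta)=Q\phi_\beta .
\end{equation}
Since $\tilde w_\beta$ is strictly feasible, there is a multiplier $\lambda_\beta$.
Compare the Lagrangian at $w_\beta$ with its value at
$\tilde w_\beta+(c_0/4)\sign(\lambda_\beta^\top\phi_\beta)$. This gives
$P_n|\lambda_\beta^\top\phi_\beta|\le C$, and hence $\|\lambda_\beta\|\le C$.

Coordinatewise, $w_\beta=\Phi(\lambda_\beta^\top\phi_\beta,v_\beta)$, where
$\Phi(z,v)$ solves $2v\Phi+\eps H'(\Phi)=z$. Implicit differentiation gives
\[
\partial_z\Phi=\{2v+\eps H''(\Phi)\}^{-1},\qquad
\partial_v\Phi=-2\Phi\,\partial_z\Phi .
\]
Thus $\Phi$ is $C_\eps$-Lipschitz on $\R\times[0,1/4]$, and $\partial_z\Phi$ is
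positive and bounded away from zero on compact sets.

Let $\beta,\gamma\in B_n$. Put $\Delta=\|\beta-\gamma\|$,
$e=\lambda_\beta-\lambda_\gamma$ and
$w'=\Phi(\lambda_\gamma^\top\phi_\beta,v_\beta)$. By \eqref{eq:smooth} and
Lemma~\ref{lem:reg}(i), $\|w'-w_\gamma\|_n\le C_\eps\Delta$. The two balance
equations then give
\begin{align*}
P_n\{(w_\beta-w')e^\top\phi_\beta\}
&=Q\{e^\top(\phi_\beta-\phi_\gamma)\}
+P_n\{w_\gamma e^\top(\phi_\gamma-\phi_\beta)\}
+P_n\{(w_\gamma-w')e^\top\phi_\beta\}\\
&\le C_\eps\Delta\|e\| .
\end{align*}
Let $G$ be the set of respondents for whom both $|\lambda_\beta^\top\phi_\beta|$ and
$|\lambda_\gamma^\top\phi_\beta|$ are at most $M$. Its complement has empirical
measure at most $C/M^2$. Hence, for a large constant $M$,
\[
P_n(|e^\top\phi_\beta|1_G)\ge(c_0/2-C/M)\|e\|\ge c_0\|e\|/4 .
\]
Each term $(w_\beta-w')e^\top\phi_\beta$ is nonnegative, and on $G$ it is at least
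$c_\eps(e^\top\phi_\beta)^2$. Their mean is therefore at least $c_\eps\|e\|^2$, and
so $\|e\|\le C_\eps\Delta$. It follows that
\begin{equation}\label{eq:lip}
\|w_\beta-w_\gamma\|_n\le C_\eps\Delta,\qquad
|w_\beta-w_\gamma|\le C_\eps\sqrt d\,(1+|a_\gamma^\top x|)\Delta
\quad\text{coordinatewise},
\end{equation}
where $a_\gamma$ is the first block of $\lambda_\gamma$.

\paragraph{Step 2: pairwise weights with a quadratic margin.}
For $\beta,\gamma\in B_n$, we construct
$A_{\beta\gamma}(y)=b_{\beta\gamma}+P_n(w_{\beta\gamma}y)$ with
$w_{\beta\gamma}\in[L,U]^n$ such that
\begin{equation}\label{eq:margin}
A_{\beta\gamma}(p_\beta)\le\theta(\beta)-c\Delta^2,\qquad
A_{\beta\gamma}(p_\gamma)\ge\theta(\gamma)+c\Delta^2,\qquad
\|w_{\beta\gamma}-w_\beta\|_\infty\le C_\eps\Delta .
\end{equation}
For $j=2$ we also require $b_{\beta\gamma}=0$ and $w_{\beta\gamma}\in\W$. Put
$h=\gamma-\beta$. Let $K\ge1$ be a constant chosen below, and let
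$\Delta_0=c_0\eps/(6K)$.

\emph{Nearby pairs, $\Delta\le\Delta_0$.} Choose $u$ of least sup norm with
$P_n(uv_\beta x)=2Kh$. If $j=2$, also require $P_n(up_\beta)=-K\Delta^2$ and
$P_n(ux)=0$. Lemma~\ref{lem:reg}(iii) gives
$\|u\|_\infty\le6K\Delta/c_0\le\eps$. Set
\[
w_{\beta\gamma}=w_\beta+u,\qquad
A_{\beta\gamma}(y)=\theta(\beta)-K\Delta^2+P_n\{w_{\beta\gamma}(y-p_\beta)\}.
\]
For $j=2$, the constant term vanishes and $w_{\beta\gamma}\in\W$. By
\eqref{eq:smooth} and the balance equation,
\[
A_{\beta\gamma}(p_\gamma)-\theta(\gamma)\ge-K\Delta^2+2K\Delta^2-C_1\Delta^2 .
\]
The constant $C_1$ does not depend on $K$, because $w_{\beta\gamma}\in[L,U]^n$.
Taking $K=C_1+1$ proves \eqref{eq:margin}.

\emph{Distant pairs, $\Delta>\Delta_0$.} Among the permitted affine functions $A$,
choose one that maximizes the margin
\[
\min\{\theta(\beta)-A(p_\beta),\ A(p_\gamma)-\theta(\gamma)\}.
\]
The last bound in \eqref{eq:margin} holds with $C_\eps=U/\Delta_0$. It remains to
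exhibit one permitted function with margin at least $c\Delta^2$.

For $j=1$, let $w=U$ where $h^\top x>0$, and $w=L$ elsewhere. At any point $\beta'$
of the segment from $\beta$ to $\gamma$, (C2) gives
\[
P(wv_{\beta'}h^\top x)-Q(v_{\beta'}h^\top x)
=P\{(w-w^\circ_{\beta'})v_{\beta'}h^\top x\}\ge c_0^2\Delta .
\]
Integrating along the segment and using Lemma~\ref{lem:reg}(ii), we obtain
\[
P_n\{w(p_\gamma-p_\beta)\}\ge\theta(\gamma)-\theta(\beta)+c_0^2\Delta/2 .
\]
A suitable constant term splits this excess equally. Since $\Delta\le2C_0$, the
margin is at least $c\Delta^2$.

For $j=2$, take $w$ from (C3). Its sample calibration error is at most $Ct$. Mix it
with $\tilde w_\beta$ in proportion $C't$, which moves every coordinate at least
$C'tc_0/2$ away from $L$ and $U$. For large $C'$, Lemma~\ref{lem:reg}(iii) then
restores calibration within the range. The weights have changed by $O(t)$, so the
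margin is at least $c_0\Delta^2-Ct\ge c_0\Delta^2/2$.

\paragraph{Step 3: the estimator.}
Define
\[
T_n(y)=\min_{\beta\in B_n}\max_{\gamma\in B_n}A_{\beta\gamma}(y).
\]
None of the programs defining $A_{\beta\gamma}$ involves $\pi$. Outside the event
of Lemma~\ref{lem:reg}, a program may be infeasible or a weight may leave $[L,U]$.
In that case let $T_n$ be the sample mean. Then $T_n$ is always range-restricted
and bounded by $C$ on $[0,1]^n$. For $j=2$ it has exact weights on the event of
Lemma~\ref{lem:reg}, by Lemma~\ref{lem:pair}(i).

Call $(\beta,\gamma)$ \emph{active} at $y$ if $\beta$ attains the minimum and
$\gamma$ attains the corresponding maximum. Let $\hat\beta$ be the first member of
an active pair at $Y$, or any point of $B_n$ if the sample mean is used.

Condition on the cells. By Hoeffding's inequality and a union bound, with
probability at least $1-n^{-2}$,
\[
|P_n\{(w_{\beta\gamma}-w_{\bar\beta})(Y-p_{\beta_0})\}|
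\le Ct\,\|w_{\beta\gamma}-w_{\bar\beta}\|_n
\qquad\text{for all }\beta,\gamma\in B_n .
\]
Work on this event. Let $y\in[0,1]^n$ differ from $Y$ in at most one coordinate,
and put
\[
Z(y)=\theta(\bar\beta)+P_n\{w_{\bar\beta}(y-p_{\bar\beta})\}.
\]
Since $1/n\le t^2$, \eqref{eq:lip} and \eqref{eq:margin} give
\begin{equation}\label{eq:noise}
\big|A_{\beta\gamma}(y)-Z(y)-\{A_{\beta\gamma}(p_{\bar\beta})-\theta(\bar\beta)\}\big|
\le C_\eps t\,(\|\beta-\bar\beta\|+\|\gamma-\beta\|+t).
\end{equation}
For $\beta$ at distance $z$ from $\bar\beta$, the margins now yield
\[
A_{\bar\beta\beta}(y)-Z(y)\le-cz^2+C_\eps t(z+t),\qquad
A_{\beta\bar\beta}(y)-Z(y)\ge cz^2-C_\eps t(z+t).
\]
Also $\min_\beta A_{\beta\bar\beta}\le T_n\le\max_\beta A_{\bar\beta\beta}$.
Optimizing over $z$ proves
\begin{equation}\label{eq:lin}
|T_n(y)-Z(y)|\le C_\eps t^2 .
\end{equation}

\paragraph{Step 4: the equivalent weights.}
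Let $(\beta,\gamma)$ be active at such a $y$. Since
$A_{\beta\bar\beta}(y)\le T_n(y)$, the last two displays imply
$\|\beta-\bar\beta\|\le C_\eps t$. With $\Delta=\|\beta-\gamma\|$,
\begin{align*}
A_{\beta\gamma}(p_{\bar\beta})-\theta(\bar\beta)
={}&\{A_{\beta\gamma}(p_\beta)-\theta(\beta)\}
+P_n\{(w_{\beta\gamma}-w_\beta)(p_{\bar\beta}-p_\beta)\}\\
&+\big[P_n\{w_\beta(p_{\bar\beta}-p_\beta)\}-Q(p_{\bar\beta}-p_\beta)\big]
\ \le\ -c\Delta^2+C_\eps t\Delta+C_\eps t^2 .
\end{align*}
The bracket is of second order by the balance equation and \eqref{eq:smooth}.
Since $A_{\beta\gamma}(y)=T_n(y)$, combining this with \eqref{eq:noise} and
\eqref{eq:lin} gives $\Delta\le C_\eps t$.

Near $y$, the piecewise affine function $T_n$ uses only pairs that are active at
$y$. Every equivalent weight vector $w$ at $y$ is therefore a convex combination of
active vectors $w_{\beta\gamma}$. By \eqref{eq:lip} and \eqref{eq:margin},
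\begin{equation}\label{eq:wclose}
\|w-w_{\bar\beta}\|_n\le C_\eps t,\qquad
|w-w_{\bar\beta}|\le C_\eps\sqrt d\,t\,(1+|a_{\bar\beta}^\top x|)
\quad\text{coordinatewise}.
\end{equation}
By the mean value theorem, $D_iT_n(Y)$ is the $i$th coordinate of such a vector, so
it obeys the same coordinatewise bound. The left side of \eqref{eq:agree} is thus
at most $C_\eps\sqrt d\,t$, which tends to zero.

\paragraph{Step 5: efficiency.}
Write $w^*=w^*_{\beta_0}$. The vector
$(1-4\eps/c_0)w^*+(4\eps/c_0)\tilde w_{\bar\beta}$ lies in $[L+2\eps,U-2\eps]^n$ and
has balance error $O(t)$. A correction from Lemma~\ref{lem:reg}(iii) makes it
feasible for \eqref{eq:prog} at $\bar\beta$. Hence
\[
P_n(v_{\beta_0}w_{\bar\beta}^2)\le P_n(v_{\beta_0}w^{*2})+C(\eps+t).
\]
Apply $P_n$ to \eqref{eq:kkt} at $\beta_0$ with $w=w_{\bar\beta}$. The linear term
is $O(t)$, so
\begin{equation}\label{eq:eff}
P_n\{v_{\beta_0}(w_{\bar\beta}-w^*)^2\}\le C(\eps+t).
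\end{equation}
The left side is the conditional variance of
$\sqrt n\,P_n\{(w_{\bar\beta}-w^*)(Y-p_{\beta_0})\}$. By \eqref{eq:lin}, the
expectation in the theorem is therefore at most
\[
C(\eps+t)+C_\eps nt^4+C/n ,
\]
where the last term accounts for the excluded events. Here
$nt^4=(d\log n)^2/n\to0$. Similarly, \eqref{eq:wclose}, \eqref{eq:eff},
Lemma~\ref{lem:reg}(ii) and $\|\hat\beta-\beta_0\|\le C_\eps t$ give
\[
|\widehat V-V_j(\beta_0)|\le C\sqrt{\eps+t}+C_\eps t .
\]
All bounds are uniform in $\beta_0$ and $\pi$. Letting $\eps=\eps_n\to0$ slowly
enough proves the expansion, \eqref{eq:agree}, and the consistency of $\widehat V$.

Finally, $Qv_{\beta_0}\ge c$ by (C1) and Chebyshev's inequality, and
$P(w^*v_{\beta_0})=Qv_{\beta_0}$. Cauchy--Schwarz then gives $V_j(\beta_0)\ge c$.
The summands in the expansion are bounded, independent and identically
distributed, so the Berry--Esseen theorem gives the uniform normal limit. \qed

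\medskip
The shortcut mentioned in Section~5.2 follows from \eqref{eq:noise} and
\eqref{eq:smooth}. If $\tilde\beta\in B_n$ and $\|\tilde\beta-\beta_0\|=O_p(t)$,
then $A_{\tilde\beta\tilde\beta}(Y)=T_n(Y)+o_p(n^{-1/2})$. Computing this value
requires only the program \eqref{eq:prog} at $\tilde\beta$.

\subsection{Proof of Theorem~\ref{thm:general}}

In this proof $t=(m\log n/n)^{1/2}$, which is at most a small constant. We use
Theorem~6 of Maurer and Pontil (2009). Let a class of $[0,1]$-valued functions have
sup-norm covering number at most $N$ at radius $1/n$ on any $2n$ points, and let
$n\ge16$. Then with probability at least $1-\alpha$, every member $g$ satisfies
\[
Pg-P_ng\le\sqrt{18\,\widehat{\operatorname{var}}(g)\,\ell/n}+15\,\ell/(n-1),
\qquad\ell=\log(10N/\alpha),
\]
where $\widehat{\operatorname{var}}$ is the sample variance. Each event used below
has probability at least $1-Cn^{-2}$.

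The proof of Lemma~\ref{lem:reg}(ii)--(iii) applies with $x$ in place of
$\phi_\beta$ and does not use $d^2\le n$. It gives $P_n|b^\top x|\ge c_0\|b\|/2$ for
all $b$, and a vector $\tilde r\in\W$ with $\|\tilde r-r\|_\infty\le Ct\le c_0/2$.
Put $\Gamma(h)=Qh-P_n(\tilde rh)$, which vanishes on linear functions of $x$. For a
large constant $K$, let
\[
\mathcal U=\{u\in\R^n:\ \|u\|_\infty\le c_0/2,\ \|u\|_n\le Kt\}.
\]
We claim that, with $\tau=Ct^2\sqrt{\log n}$, every $h=a_1f+a_2g+b^\top x$ with
$f,g\in\F$ satisfies
\begin{equation}\label{eq:dual}
\Gamma(h)\le\max_{u\in\mathcal U}P_n(uh)+\tau(|a_1|+|a_2|).
\end{equation}
This is clear if $a_1=a_2=0$. Otherwise normalize so that $|a_1|+|a_2|=1$.

\emph{Case $\|b\|\le4/c_0$.} Let $\bar h$ be $h$ truncated to $[-M,M]$, where
$M=C\sqrt{\log n}$. Then $|h-\bar h|\le\psi_b=(|b^\top x|+1-M)_+$, and (C1) gives
$Pe^{\psi_b}\le1+1/n$. Hence $Q\psi_b\le U/n$. Markov's inequality and an
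$n^{-2}$-net of $b$ give $P_n\psi_b\le Ct^2$ uniformly in $b$.

The rescaled functions $\frac12+r\bar h/(2UM)$ have covering number at most
$n^{Cm}$. The quoted inequality thus gives
$Q\bar h-P_n(r\bar h)\le Ct\|\bar h\|_n+CMt^2$. After allowing for the truncation
and for $\tilde r-r$, we obtain, for a suitable $K$,
\[
\Gamma(h)\le Kt\|\bar h\|_n+CMt^2 .
\]
If $\|\bar h\|_n\le2KMt/c_0$, the right side is at most $\tau$. Otherwise
$u=Kt\bar h/\|\bar h\|_n$ belongs to $\mathcal U$ and satisfies
$P_n(uh)\ge Kt\|\bar h\|_n$. Either way \eqref{eq:dual} holds.

\emph{Case $\|b\|>4/c_0$.} The preceding display with $b=0$ gives
$\Gamma(h)=\Gamma(a_1f+a_2g)\le Kt+\tau$. Also $P_n|h|\ge c_0\|b\|/2-1\ge1$. The
choice $u=Kt\sign(h)\in\mathcal U$ proves \eqref{eq:dual}.

By \eqref{eq:dual} and the separation theorem, the point $(\Gamma(f),\Gamma(g),0)$
belongs to the compact convex set
\[
\{(P_n(uf),P_n(ug),P_n(ux)):u\in\mathcal U\}+[-\tau,\tau]^2\times\{0\}.
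\]
So for each pair $g,f$, some $w_{gf}=\tilde r+u\in\W$ satisfies
\begin{equation}\label{eq:feas}
\|w_{gf}-w^0\|_n\le Kt,\qquad|P_n(w_{gf}f)-Qf|\le\tau,\qquad
|P_n(w_{gf}g)-Qg|\le\tau,
\end{equation}
with $w^0=\tilde r$.

Choose $\F_n\subset\F$ of size at most $n^{Cm}$ that approximates every member of
$\F$ within $2n^{-2}$, both on the sampled cells and in its $Q$-mean. Minimize
$\|w^0\|_n$ over all $w^0\in\W$ and $w_{gf}\in\W$, $g,f\in\F_n$, that satisfy
\eqref{eq:feas}. This program does not involve $\pi$, and we have shown that it is
feasible with $w^0=\tilde r$. Define $T$ by \eqref{eq:minmax} over $\F_n$.

Part (i) follows from Lemma~\ref{lem:pair}. Part (ii) follows because every
equivalent weight vector is a convex combination of the $w_{gf}$. For (iii), let
$f_0$ be the true regression function and $\bar f\in\F_n$ its approximation.
Hoeffding's inequality and a union bound give
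$|P_n\{(w_{gf}-w^0)(Y-f_0)\}|\le Ct^2$ for all pairs. If $g$ or $f$ equals
$\bar f$, then \eqref{eq:feas} yields
\[
\big|P_n(w_{gf}Y)-Qf_0-P_n\{w^0(Y-f_0)\}\big|\le C\tau .
\]
Since $\min_gP_n(w_{g\bar f}Y)\le T(Y)\le\max_fP_n(w_{\bar ff}Y)$, part (iii)
follows. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}

Constants here depend only on $L,U,R,\delta$. Since $\pi\le q/\delta$ and linear
forms in $x$ are sub-Gaussian under $q$, (C1) holds. Khintchine's inequality gives
$Q|b^\top x|\ge c\|b\|$. We first prove two lower bounds under $Q$.
\begin{enumerate}
\item[(a)] For small $\eta$, $Q|\lambda^\top\phi_\beta|\ge c\|\lambda\|$ on $B$.
\item[(b)] Let $j=2$ and $\Delta_1>0$. There is $c(\Delta_1)>0$ such that, for small
$\eta$,
\[
Q|(1-z)p_\gamma-zp_\beta-b^\top x|\ge c(\Delta_1)
\]
for all $z\in[0,1]$, all $b$, and all $\beta,\gamma\in B$ with
$\|\beta-\gamma\|\ge\Delta_1$.
\end{enumerate}
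For $j=1$, (a) follows from Khintchine's and the Cauchy--Schwarz inequalities,
because $v_\beta$ is bounded below outside a set of arbitrarily small
$q$-probability.

For $j=2$, suppose that (a) or (b) fails along a sequence with $\eta\to0$. Consider
$x^\top\beta$, $x^\top\gamma$ and at most two further linear forms with bounded
coefficient vectors. Pass to a subsequence along which they converge jointly in
distribution. Their second moments converge as well. Only $O(1/\eta)$ coordinates
of $\xi$ have a coefficient exceeding $\sqrt\eta$ in absolute value in one of the
further forms. These coordinates contribute variance $O(\eta)$ to $x^\top\beta$ and
$x^\top\gamma$, and Lindeberg's theorem applies to the others. Consequently the
limit $(Z,Z')$ of $(x^\top\beta,x^\top\gamma)$ is Gaussian with nondegenerate
components. Each further limit is a linear combination of $Z,Z'$ plus a remainder,
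and the remainders are jointly independent of $(Z,Z')$.

For (a), take $\gamma=\beta$ and $\|\lambda\|=1$. In the limit,
\[
\sigma'(Z)(a_1Z+W_1)+\kappa\sigma(Z)+b_1Z+W_2=0\quad\text{almost surely},
\]
with $(W_1,W_2)$ independent of $Z$. The functions $z\sigma'(z)$, $\sigma'(z)$,
$\sigma(z)$, $z$ and $1$ are linearly independent. Hence $a_1,\kappa,b_1,W_1,W_2$
all vanish. This contradicts
$Q(a^\top x)^2+\kappa^2+Q(b^\top x)^2=1$ for $\lambda=(a,\kappa,b)$.

For (b), the vectors $b$ are bounded by Khintchine's inequality. In the limit,
$(1-z)\sigma(Z')-z\sigma(Z)$ is a linear combination of $Z,Z'$ plus an independent
remainder. The remainder is then a function of $(Z,Z')$, so it is constant. The
linear combination is Gaussian and bounded, so it is also constant. Both
$\sigma(Z)$ and $\sigma(Z')$ have support $[0,1]$, which forces $z=1/2$ and $Z=Z'$.
This contradicts $E(Z-Z')^2\ge\Delta_1^2$.

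We now pass to $P$. Let $\mathcal A$ be the support of $\pi$. Then
\[
P|g|\ge Q(|g|1_{\mathcal A})/U,\qquad
Q(|g|1_{\mathcal A^c})\le(\eta\,Qg^2)^{1/2}.
\]
For small $\eta$, this transfers (a) and Khintchine's bound to $P$, with smaller
constants. It also transfers (b), since large $b$ are covered by Khintchine's
bound. The weights $r=q/\pi$ satisfy
$\|P(r\phi_\beta)-Q\phi_\beta\|\le C\sqrt\eta$ for all $\beta\in B$. The support
function argument of Lemma~\ref{lem:reg}(iii), applied to $P$, gives exactly
balancing weights $w^\circ_\beta=r+O(\sqrt\eta)$. This proves (C2), with constants
free of $\eta$.

It remains to prove (C3) for $j=2$. Apply the construction for nearby pairs in
Step~2 of the proof of Theorem~\ref{thm:upper}, with $P$ and $w^\circ_\beta$ in
place of $P_n$ and $w_\beta$. It gives (C3) whenever
$\|\beta-\gamma\|\le\Delta_1$, for a constant $\Delta_1$ free of $\eta$. For more
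distant pairs, the minimax theorem and (b) give
\[
\max_{|u|\le1,\ P(ux)=0}\min\{P(up_\gamma),-P(up_\beta)\}
=\min_{z\in[0,1],\,b}P|(1-z)p_\gamma-zp_\beta-b^\top x|\ge c .
\]
For the maximizing $u$, the weights $w^\circ_\beta+c_0u$ are calibrated and lie in
$[L,U]$. Their margin is at least $c_0c-C\sqrt\eta$. Taking $\eta$ small and using
$\|\beta-\gamma\|\le2R$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}

At $\beta=0$ we have $v_\beta=1/4$, and $P(xx^\top)$ is the identity. This gives the
formula for $V_0$. Weights $w$ are feasible for $V_1$ exactly when $w\pi$ is a
probability distribution with the same one-way margins as $q$. The limit
$U\ge2^k$ then holds automatically. Jensen's inequality and subadditivity of
entropy give
\[
\log Pw^2\ge P(w\log w)\ge kI .
\]
For the upper bound, mix the uniform distributions on the cells with exactly $l$
coordinates equal to $1$, for $l=\lfloor k\alpha\rfloor$ and
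$l=\lceil k\alpha\rceil$, so that the margins are correct. The standard entropy
bound for binomial coefficients gives
\[
Pw^2\le\max_l\,2^k\Big/\binom kl\le C_\alpha(k+1)e^{kI}.
\]
Conditions (C1) and (C2) hold near $\beta=0$, with $w^\circ_\beta=q/\pi$. Now let
$T_n$ be nondecreasing in each response, and suppose $R_n\le V_1(0)$ along a
subsequence. Then $\omega_\beta\ge0$, and \eqref{eq:info} bounds $\omega_\beta$
above by a constant depending only on $k$ and $\alpha$. For $j=1$, the proof of
Theorem~\ref{thm:lower} uses the range restriction only through
$\omega_\beta\in[L,U]$. It therefore applies with a larger $U$, which does not
change $V_1(0)$. \qed

\end{document}
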